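# Minimax Optimal Dynamic Regret for Strongly-Uncoupled Learning in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-player zero-sum games with $m\le n$ actions, strongly-uncoupled dynamics based on optimistic Hedge have external regret $O(\log n)$ and dynamic regret $O(\log n\log T)$. The factor $\log n$ improves to $\sqrt{\log m\log n}$ when each player knows the opponent's number of actions. This paper determines the optimal bounds over all deterministic strongly-uncoupled dynamics, for all $m$, $n$, and $T$. We construct a single dynamic, in which neither player knows the horizon or the opponent's number of actions, whose two dynamic regrets sum to
$$O\Big(\min\big\{\kappa,\sqrt{\kappa\log(em/\kappa)}\big\}\Big),\qquad \kappa=\min\{T,m,\log_2 n\}.$$
In particular, the duality gaps of the played strategies, summed over an infinite horizon, total $O(\min\{\sqrt{\log m\log n},\sqrt m\})$. The bound matches a known lower bound on *external* regret that holds even when the players share all their information. Thus, up to an absolute constant, dynamic regret is no harder than external regret, and uncoupledness costs nothing. The dynamic consists of two cutting-plane learners, and the slow movement of each makes the other's problem effectively low-dimensional.

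## 1 Introduction

**Table 1.** Regret bounds for deterministic learning dynamics. Here $m\le n$, $M=\log m$, $N=\log n$, and $\mathcal R$ is defined in (1).

| Information available | Social and individual regret | Dynamic regret |
|---|---|---|
| Strongly-uncoupled | $O(M+N)$ (Rakhlin and Sridharan, 2013) | $O((M+N)\log T)$ (Cai et al., 2025) |
| Strongly-uncoupled, $m$ and $n$ known | $O(\sqrt{MN})$ (Tsuchiya, 2025) | $O(\sqrt{MN}\log T)$ (Tsuchiya, 2025) |
| Shared feedback, $m,n,T$ known | $\Theta(\mathcal R)$ (Tsuchiya, 2026) | $\Omega(\mathcal R)$ (implied) |
| Strongly-uncoupled | $\Theta(\mathcal R)$ (**Corollary 10**) | $\Theta(\mathcal R)$ (**Corollary 10**) |

If both players of a repeated zero-sum game keep their regrets small, their average strategies approach a Nash equilibrium (Freund and Schapire, 1999). This requires no coordinator. In a *strongly-uncoupled* dynamic (Daskalakis et al., 2011), a player sees only its own payoff vectors and does not even know how many actions the opponent has.

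The standard such dynamic is optimistic Hedge, whose regret is $O(\log(mn))$ (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). Cai et al. (2025) modified it to control *dynamic* regret, which compares each round's play with the best response in that round, at the price of a factor $\log T$. Tsuchiya (2025) replaced $\log(mn)$ by $\sqrt{\log m\log n}$ for *cardinality-aware* players, who know both $m$ and $n$. That work also showed that these bounds, including the factor $\log T$, are tight for these particular algorithms, and asked what general strongly-uncoupled dynamics can achieve.

Tsuchiya (2026) later proved that the minimax external regret of deterministic dynamics is of order
$$\mathcal R=\min\big\{\kappa,\sqrt{\kappa\log(em/\kappa)}\big\},\qquad\kappa=\min\{T,m,\log_2n\},\qquad 2\le m\le n.\tag{1}$$
This is of order $\sqrt{\log m\log n}$ when $\log n\le m^{0.99}$ and $T\ge\log_2 n$, and of order $\sqrt m$ when $n\ge2^m$ and $T\ge m$. However, the dynamics attaining (1) in all regimes use the opponent's feedback. Three questions remain:

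- Is anything lost when each player sees only its own feedback?
- Is cardinality-awareness necessary?
- How much larger is the minimax dynamic regret than the minimax external regret?

Further related work is discussed in Appendix A.

**Contributions of This Paper.** We answer all three questions with one result (Theorem 8). There is a deterministic strongly-uncoupled dynamic such that, in every game and for every $T$,
$$\mathsf{DReg}^x_T+\mathsf{DReg}^y_T=O(\mathcal R).$$

The left-hand side is the sum of the duality gaps of the played strategies, so these gaps must eventually decay faster than $1/t$. Such decay is possible for a centralized algorithm, up to polylogarithmic factors in $m$, $n$, and $t$ (Karmarkar et al., 2026). To match (1), we can lose no factor depending on $m$ or $n$, even when $n$ is arbitrarily larger than $m$.

In Section 3, we construct a cutting-plane learner on the simplex that combines a volumetric barrier with a truncated entropy. Its number of cuts is controlled by a log-determinant, and its iterates move slowly. The truncation is what replaces $\log m$ by $\log(em/\kappa)$.

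In Section 4, we let two such learners play against each other to compare the value of the game with a threshold. Since each learner moves slowly, the vectors received by the other have rapidly decaying singular values. Both log-determinants are therefore small.

In Section 5, we turn this test into a learning dynamic by bisection. We bound its last-iterate convergence in three regimes (Theorem 7) and integrate these bounds to obtain the main result.

## 2 Preliminaries

We write $\Delta_d$ for the probability simplex, $e_i$ for its vertices, $\mathbf 1$ for the all-one vector, and $\mathrm{Id}$ for the identity matrix. Maxima and square roots of vectors are coordinatewise. The notation $\lesssim$ hides an absolute constant. Ties are broken lexicographically.

### 2.1 Learning in Two-Player Zero-Sum Games

**Setup.** Let $A\in[-1,1]^{m\times n}$ with $m,n\ge2$. In round $t$, the players choose $x_t\in\Delta_m$ and $y_t\in\Delta_n$. The maximizing $x$-player then observes $Ay_t$, and the minimizing $y$-player observes $A^\top x_t$. The regrets of the $x$-player are
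$$\mathsf{Reg}_T^x=\max_{x\in\Delta_m}\sum_{t=1}^T\langle x-x_t,Ay_t\rangle,\qquad \mathsf{DReg}_T^x=\sum_{t=1}^T\max_{x\in\Delta_m}\langle x-x_t,Ay_t\rangle.$$
Those of the $y$-player are defined symmetrically, and $\mathsf{SocialReg}_T=\mathsf{Reg}^x_T+\mathsf{Reg}^y_T$. Dynamic regret is nonnegative and is at least the external regret.

**Duality gap.** The function $\mathrm{Gap}(x,y)=\max_i(Ay)(i)-\min_j(A^\top x)(j)$ is convex, takes values in $[0,2]$, and satisfies
$$\mathsf{DReg}^x_T+\mathsf{DReg}^y_T=\sum_{t=1}^T\mathrm{Gap}(x_t,y_t).\tag{2}$$

**Uncoupled learning dynamics.** As in Tsuchiya (2025), a dynamic is strongly-uncoupled if $x_t$ depends only on $m$ and $(Ay_s)_{s<t}$, and $y_t$ depends only on $n$ and $(A^\top x_s)_{s<t}$. Memory is not restricted.

### 2.2 Queries

Suppose that the players have played $(\bar x,\bar y)$ once and both know a number $\varepsilon\in(0,1)$. They make a *query* $(p,q)\in\Delta_m\times\Delta_n$ by playing
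$$\big((1-\varepsilon)\bar x+\varepsilon p,\ (1-\varepsilon)\bar y+\varepsilon q\big).\tag{3}$$
By linearity, the $x$-player recovers $Aq$ and the $y$-player recovers $A^\top p$. The gap in this round is at most $\mathrm{Gap}(\bar x,\bar y)+2\varepsilon$. Similar reconstructions are used by Cai et al. (2025) and Tsuchiya (2026). When we specify only one half of a query, the other half is uniform.

## 3 A Cutting-Plane Learner on the Simplex

This section defines the learner that each player runs privately, and states three properties that hold for arbitrary inputs.

### 3.1 Potential and Operations

The parameters are a dimension $d$, a weight $\gamma\ge1$, a cap $\theta\ge1/d$, and a block length $b\in\mathbb N$. We require that either $\theta=1$, or $\gamma\ge2$ and $\gamma\theta\ge16$. Define
$$\varphi(z)=(\gamma-1)\int_0^z\log\big(1+d\min\{s,2\theta\}\big)\,ds,\qquad \Gamma=(\gamma-1)\log(1+2d\theta).$$
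The function $\varphi$ is a shifted entropy up to $2\theta$ and is affine beyond that point. It is convex and differentiable, with $0\le\varphi'\le\Gamma$ and $0\le\varphi(z)\le\Gamma z$.

The learner stores a polytope $P$ (initially $\Delta_d$), a set $F$ of *released* actions (initially empty), and a list of cuts (initially empty). A cut $s$ consists of a vector $g_s$, a point $p_s$, and a width $\omega_s>0$. Its slack at $p$ is
$$\sigma_s(p)=2\omega_s+\langle p-p_s,g_s\rangle .$$
The cuts are grouped into consecutive blocks. Each block $I$ has a positive vector $\pi_I\in\mathbb R^d$, and we write $\Pi_I=\mathrm{diag}(\pi_I)$. The *potential* is
$$V(p)=\sum_{i\notin F}\varphi(p(i))+\Gamma\sum_{i\in F}p(i)-\sum_s\log\frac{\sigma_s(p)}{2\omega_s}+4000\sum_I\Lambda_I(p),$$
where
$$\Lambda_I(p)=\log\det\Big(\mathrm{Id}+\frac1\gamma\sum_{s\in I}\frac{\Pi_I^{1/2}g_sg_s^\top\Pi_I^{1/2}}{\sigma_s(p)^2}\Big).$$
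We set $V(p)=\infty$ unless $p\in P$ and all slacks are positive. The potential is convex and attains its minimum (Appendix B.1).

We call the selected minimizer of $V$ the *center*, and $\min V$ the *level*. The initial level lies in $[0,\Gamma]$. An action $i\notin F$ is *heavy* if the center gives it mass greater than $\theta$. The center is *light* if no action is heavy. For a vector $z$, let $z^\circ$ be $z$ with the coordinates in $F$ set to zero.

There are three operations.

- **Restrict.** Intersect $P$ with a closed halfspace. The domain of $V$ must remain nonempty.
- **Release$(i)$.** Add a heavy action $i$ to $F$, and close the current block.
- **Cut$(g)$.** This requires a light center $p$ and $g=g^\circ$.
  1. Let the *scout* $p'$ maximize $\langle\cdot,g\rangle$ over $\{V\le\min V+1\}$. The width $\omega=\langle p'-p,g\rangle$ must be positive.
  2. If no block is open, open one with $\pi_I=\mathbf 1/d$. Add the cut $(g,p,\omega)$ to the open block $I$.
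  3. Set $\pi_I\leftarrow\max\{\pi_I,\ p^\circ+\mathbf 1/d,\ p'^\circ+\mathbf 1/d\}$. Close the block if it has $b$ cuts.

Multiplying $g$ by a positive number does not change the resulting potential.

### 3.2 Common Analysis

The first two lemmas bound the level from below and from above.

**Lemma 1.** *Restrict does not decrease the level. Release increases it by at least $\gamma\theta/8\ge2$. Cut increases it by at least $1/2$.*

**Lemma 2.** *Suppose that $p^*\in P$ satisfies $\langle p^*-p_s,g_s\rangle\ge\alpha>0$ for every cut $s$. Let $G_I$ be the matrix with columns $(g_s)_{s\in I}$. Then the level is at most*
$$\Gamma+4000\sum_I\log\det\Big(\mathrm{Id}+\frac{G_I^\top\Pi_IG_I}{\gamma\alpha^2}\Big).$$

*Proof.* Evaluate $V$ at $p^*$. The first two sums total at most $\Gamma$, and $\sigma_s(p^*)\ge\max\{2\omega_s,\alpha\}$ for every $s$. ∎

To measure movement, define for nonnegative $z,z'\in\mathbb R^d$
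$$\chi(z,z')=\sum_i\frac{(z(i)-z'(i))^2}{\max\{z(i),z'(i)\}+1/d}.$$
Termwise comparison gives
$$\big\|\sqrt{z+\mathbf 1/d}-\sqrt{z'+\mathbf 1/d}\big\|_2^2\le\chi(z,z')\le\|z-z'\|_1.\tag{4}$$

**Lemma 3.** *Let $p$ be a light center and $\tilde p$ a later light center, and let $\rho$ be the increase in level between them. Form $p^\circ$ and $\tilde p^\circ$ with the released sets at the respective times. Then*
$$\chi(p^\circ,\tilde p^\circ)\lesssim\frac{(1+\rho)\log(e\gamma)}{\gamma}.$$
*If at most one Cut occurs in between, then $\chi(p^\circ,\tilde p^\circ)\lesssim(1+\rho)/\gamma$.*

Lemmas 1 and 3 are proved in Appendix B.

## 4 Testing the Value of the Game

This section gives a procedure, called a *trial*, that compares the value of the game with a threshold $v\in[-1,1]$. One player attacks and the other defends. We describe the case where the $x$-player attacks. For the other case, replace $(A,v)$ by $(-A^\top,-v)$.

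A trial has parameters $\varepsilon\in(0,1/4]$ and $B,J\in\mathbb N$, known to both players. Let $C_0\ge16$ be an absolute integer constant, to be fixed in Section 4.1, and put
$$\lambda(\gamma)=\frac{\log^3(e\gamma)}{\gamma},\qquad\beta=C_0^2\log^3(eB)\Big(B+\frac1{\varepsilon^2B^2}\Big).\tag{5}$$
Each player starts a fresh learner, with parameters $(d,\gamma,\theta,b)$ equal to
$$\Big(m,\ \beta,\ \frac{C_0B}{\beta}+\frac1m,\ C_0B\Big)\ \text{ for the attacker},\qquad\Big(n,\ B,\ 1,\ \Big\lceil\frac1{\lambda(\beta)}\Big\rceil\Big)\ \text{ for the defender}.$$
Neither choice involves the opponent's number of actions. The defender's center is always light. The attacker's initial center is uniform, and hence light.

A learner *halts* if its level exceeds $J/8$, if a Restrict would empty its domain, or if a Cut would have zero width. A halted learner keeps its last center and ignores further operations.

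**Algorithm 1 (Trial).** Let $p$ and $q$ denote the current centers of the attacker and the defender. Repeat the following three steps $J$ times.

1. *Probe.* The attacker queries $e_i$, where $i$ maximizes $p(i)$ among the actions not yet probed (take $i=1$ if none remains). The defender restricts to $\{q':\langle A^\top e_i,q'\rangle\le v\}$. If some probed action is heavy, the attacker releases one such action.
2. *Respond.* The defender queries $q$. The attacker sets $g=(Aq-v\mathbf 1)^\circ$. It repeats Cut$(g)$ while it has not halted, $p$ is light, and $\langle p,g\rangle<\varepsilon/2$.
3. *Attack.* If the attacker has not halted and $p$ is light, it queries $p^\circ/\|p^\circ\|_1$. Otherwise it queries $e_i$ again. The defender receives a vector $\ell$ and performs Cut$(v\mathbf 1-\ell)$ if $\langle\ell,q\rangle>v$.

In one final query, each player submits a strategy that optimizes its worst-case payoff against the vectors it has received in the trial.

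The loop in Step 2 terminates by Lemma 1. In Step 3, $p^\circ\ne0$ because $\langle p^\circ,g\rangle\ge\varepsilon/2$. Let $(p^{(k)},q^{(k)})$, $k\le3J+1$, be all the queries of the trial, and define
$$U^*=\max_{p\in\Delta_m}\min_k\langle p,Aq^{(k)}\rangle,\qquad L^*=\min_{q\in\Delta_n}\max_k\langle p^{(k)},Aq\rangle .$$

**Theorem 4.** *If $C_0$ is a sufficiently large absolute constant, the following holds. Suppose that $J\ge m$ or*
$$J\ge16\Big(\beta\log\Big(3+\frac{2C_0mB}{\beta}\Big)+(B-1)\log(1+2n)\Big).\tag{6}$$
*Then $U^*<v+\varepsilon$ or $L^*>v$.*

For $B=1$, condition (6) does not depend on $n$. A larger $B$ slows the defender down, which lets the attacker use a smaller weight $\beta$.

### 4.1 Proof of Theorem 4

In this proof and in Appendix C, hidden constants do not depend on $C_0$.

If $J\ge m$, every row is probed. Then $L^*$ is the value of the game, and the defender's final query is an optimal strategy. Hence $U^*\le L^*$, which gives the claim.

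Now assume (6). Both learners then have $\Gamma\le J/16$ and $b\le\beta\le J$. Suppose for contradiction that $U^*\ge v+\varepsilon$ and $L^*\le v$. Let $p^*$ and $q^*$ attain $U^*$ and $L^*$, and write $\tilde A=A-v\mathbf 1\mathbf 1^\top$. We follow the trial until the first halt.

**Every cut has margin $\varepsilon/2$.** Consider an attacker's cut with $g=(\tilde Aq)^\circ$. Each released action $i$ has been probed, so $(\tilde Aq)(i)\le0$. Thus $g\ge\tilde Aq$ coordinatewise. Since $q$ was queried, $\langle p^*,g\rangle\ge\varepsilon$, and hence $\langle p^*-p,g\rangle\ge\varepsilon/2$.

The defender does not cut when the attacker repeats $e_i$, because $q$ satisfies the corresponding restriction. So, after rescaling, each of its cuts has vector $g'=-\tilde A^\top p^\circ$, where $p$ is light and $\langle p^\circ,\tilde Aq\rangle\ge\varepsilon/2$. We use this scaling from now on. Since a positive multiple of $p^\circ$ was queried, $\langle q^*,g'\rangle\ge0$, and hence $\langle q^*-q,g'\rangle\ge\varepsilon/2$. The point $q^*$ also satisfies all of the defender's restrictions.

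It follows that $p^*$ and $q^*$ stay in the domains of the two potentials. Every width is positive, since a small step from the center toward $p^*$ or $q^*$ stays in $\{V\le\min V+1\}$. The first halt can therefore only be caused by a level exceeding $J/8$.

**Some level exceeds $J/8$.** Suppose that an iteration starts with a heavy action. Either this action has already been probed, or the new probe has at least as much mass and is itself heavy. In both cases a Release occurs. If the iteration starts with a light center, then either the attacker cuts in Step 2 or the defender cuts in Step 3.

By Lemma 1, each iteration raises the sum of the levels by at least $1/2$. Without a halt, this sum would reach $J/2$ while both levels stayed at most $J/8$, which is impossible.

**A common clock.** Number the operations of both learners together as $r=1,\dots,\bar r$, where $\bar r$ is the first operation that takes a level above $J/8$. Just before operation $r$, let $q_r$ be the defender's center. Let $a_r=p^\circ$, where $p$ is the attacker's most recent light center and $p^\circ$ is formed at the time of that center. Define
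$$c_r=r+(\text{attacker's level at }a_r)+(\text{defender's level at }q_r).$$
Before $\bar r$ there are at most $J$ Restricts and, by Lemma 1, at most $J/2$ other operations. Hence $c_{\bar r}\lesssim J$.

At most one Cut occurs between consecutive light centers. Lemma 3 therefore gives, both for $(z_r,\gamma)=(a_r,\beta)$ and for $(z_r,\gamma)=(q_r,B)$,
$$\chi(z_r,z_{r+1})\lesssim\frac{c_{r+1}-c_r}{\gamma},\qquad\chi(z_r,z_{r'})\lesssim\frac{(c_{r'}-c_r)\log(e\gamma)}{\gamma}\quad(r<r').\tag{7}$$

Consider the blocks as they stand just after operation $\bar r$. If the first and last cuts of block $I$ are operations $r_1$ and $r_2$, put $H_I=c_{r_2}-c_{r_1}+1$. The blocks of one learner occupy disjoint intervals, so $\sum_IH_I\lesssim J$. Every block except the last was closed before $\bar r$, by its $b$-th cut or by a Release. It thus accounts for an increase in level of at least $b/8$. Consequently, for each learner,
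$$\sum_I(H_I+b)\lesssim J.\tag{8}$$

**The log-determinants are small.** The next lemma converts the movement bounds (7) into a bound on effective dimension. Its proof is in Appendix C.

**Lemma 5.** *Consider either learner, with weight $\gamma$ and block length $b$. Each of its blocks satisfies*
$$\log\det\Big(\mathrm{Id}+\frac{4G_I^\top\Pi_IG_I}{\gamma\varepsilon^2}\Big)\lesssim(H_I+b)\,\zeta,$$
*where*
$$\zeta=\frac1b\log\Big(e+\frac{b^2}{\gamma\varepsilon^2}\Big)+\Big(\frac{(1+\lambda(\beta)b)(1+\lambda(B)b)}{b\,\beta B\varepsilon^2}\Big)^{1/5}.$$

We check that $\zeta\to0$ as $C_0\to\infty$, uniformly in $\varepsilon$ and $B$. The function $\lambda$ decreases on $[e^2,\infty)$, and $\beta\ge C_0^2B\log^3(eB)$. Thus
$$\lambda(\beta)\,C_0B\lesssim\frac{\log^3(eC_0)}{C_0}\lesssim1.$$
For both learners, this gives $\lambda(\beta)b\lesssim1$ and $1/b\lesssim\lambda(B)$. By (5), $\lambda(B)/(\beta B\varepsilon^2)\le C_0^{-2}$. So the second term of $\zeta$ is $O(C_0^{-2/5})$.

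For the attacker, $b^2/(\beta\varepsilon^2)\le B^4$, so the first term is $O(1/C_0)$. For the defender, $b^2/(B\varepsilon^2)\le\beta^4$, so the first term is $O(\lambda(\beta)\log\beta)$. This tends to zero because $\beta\ge C_0^2$.

By Lemma 2 with $\alpha=\varepsilon/2$, Lemma 5, and (8), both levels after operation $\bar r$ are at most $J/16+O(\zeta J)$. Fix $C_0$ so large that this is at most $J/8$. This contradicts the definition of $\bar r$. ∎

## 5 Dynamic Regret Bounds

This section builds the learning dynamic from trials and shows that it is minimax optimal.

### 5.1 Dynamic Regret Upper Bounds

If $U^*$ is small, some mixture of the $y$-player's queries is a good strategy. However, only the $x$-player has the data needed to find this mixture. One additional query resolves the difficulty.

**Lemma 6.** *After a trial, one more query lets the $y$-player compute $\hat y\in\Delta_n$, the $x$-player compute $\hat x\in\Delta_m$, and both players compute numbers $\hat U,\hat L$ such that*
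$$\max_i(A\hat y)(i)=\hat U\le U^*+\varepsilon,\qquad\min_j(A^\top\hat x)(j)=\hat L\ge L^*-\varepsilon .$$

*Proof.* Let $\eta=\log(3J+1)/\varepsilon$. The $x$-player queries a maximizer $\hat p\in\Delta_m$ of
$$f(p)=-\frac1\eta\log\sum_k\exp\big(-\eta\langle p,Aq^{(k)}\rangle\big).$$
Both players can compute $u_k=\langle\hat p,Aq^{(k)}\rangle=\langle A^\top\hat p,q^{(k)}\rangle$, and hence the distribution $w_k\propto e^{-\eta u_k}$. Set $\hat y=\sum_kw_kq^{(k)}$ and $\hat U=\sum_kw_ku_k$.

Since $\nabla f(\hat p)=A\hat y$, optimality of $\hat p$ gives $\max_i(A\hat y)(i)=\langle\hat p,A\hat y\rangle=\hat U$. Moreover,
$$\hat U=f(\hat p)+\frac1\eta\sum_kw_k\log\frac1{w_k}\le\min_ku_k+\varepsilon\le U^*+\varepsilon.$$
The other half of the same query yields $\hat x$ and $\hat L$ symmetrically. ∎

The players do not know which of them should attack or which $B$ to use, so they cycle through the possibilities.

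**Algorithm 2 (Learning dynamic).** Initialize $\bar x$ and $\bar y$ to be uniform, $L=-1$, and $U=1$. Let $\delta_k=2(3/4)^k$. At the start of stage $k=0,1,\dots$, set $\varepsilon=\delta_k/8$ and $v=(L+U)/2$. Then, for $l=0,1,\dots$, for each integer $j\ge0$ with $(j+1)^2\le2^l$, and for each of the two choices of attacker:

1. Play $(\bar x,\bar y)$ once.
2. Run Algorithm 1 with $B=2^j$ and $J=\lceil2^l/(j+1)^2\rceil$, followed by the query of Lemma 6. Implement all queries by (3).
3. If $\hat U<U$, set $(\bar y,U)\leftarrow(\hat y,\hat U)$. If $\hat L>L$, set $(\bar x,L)\leftarrow(\hat x,\hat L)$.
4. If $U-L\le\delta_{k+1}$, go to the next stage.

Both players compute $L$ and $U$ from their own feedback, so they agree on the schedule. The dynamic is therefore deterministic and strongly-uncoupled, and it does not use $T$.

Since both choices of attacker are tried, we may assume $m\le n$ in the analysis. Write $N=\log n$ and
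$$\epsilon_s=\sqrt{\frac{\log(e+m/s)}{s}}\qquad(s>0).$$

**Theorem 7.** *Under Algorithm 2, let $\tau(\epsilon)$ be the last round with $\mathrm{Gap}(x_t,y_t)>\epsilon$, or zero if there is none. Then*
$$\tau(\epsilon)\lesssim\begin{cases}\epsilon^{-2}\log(e+m\epsilon^2)&\text{for all }\epsilon>0,\\[2pt] N\,(\epsilon_N/\epsilon)^{2/3}\log^5(e\,\epsilon_N/\epsilon)&\text{for }\epsilon\le\epsilon_N,\\[2pt] m\log(e\,\epsilon_m/\epsilon)&\text{for }\epsilon\le\epsilon_m .\end{cases}$$

The proof, given in Appendix D, sums the stage lengths provided by Theorem 4. The second bound corresponds to a gap of order $\sqrt{\log(e+m/N)}\,N\,t^{-3/2}$, up to a power of $\log(et/N)$. This extra factor is constant when $t$ is of order $N$, so it does not affect the order of the sum of the gaps.

**Theorem 8.** *Let $2\le m\le n$ and $A\in[-1,1]^{m\times n}$. If the players follow Algorithm 2, then for every $T\ge1$,*
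$$\mathsf{DReg}^x_T+\mathsf{DReg}^y_T\lesssim\min\big\{\kappa,\sqrt{\kappa\log(em/\kappa)}\big\},\qquad\kappa=\min\{T,m,\log_2n\}.$$

*Proof.* By (2), the left-hand side is at most $\int_0^\infty\min\{T,\tau(\epsilon)\}\,d\epsilon$. Fix $s\in\{T,N,m\}$ and split the integral at $\epsilon_s$. From the definition of $\epsilon_s$,
$$\log(e+m\epsilon_s^2)\le2\log(e+m/s)=2s\epsilon_s^2.\tag{9}$$
The first bound of Theorem 7 and the substitution $\epsilon=z\epsilon_s$ give
$$\int_{\epsilon_s}^\infty\tau(\epsilon)\,d\epsilon\lesssim\frac1{\epsilon_s}\int_1^\infty\frac{\log(e+m\epsilon_s^2)+2\log z}{z^2}\,dz\lesssim s\epsilon_s .$$
The integral over $(0,\epsilon_s)$ is also $O(s\epsilon_s)$. This is immediate for $s=T$. For $s=N$ and $s=m$ it follows from the second and third bounds, because $z^{-2/3}\log^5(e/z)$ and $\log(e/z)$ are integrable on $(0,1)$.

The sum of the dynamic regrets is thus $O(\sqrt{s\log(e+m/s)})$ for each of the three values of $s$, and hence $O(\sqrt{\kappa\log(em/\kappa)})$. It is also $O(\kappa)$. If $\kappa=T$, this follows from the trivial bound $2T$. Otherwise $\log(em/\kappa)\lesssim\kappa$, because $m\le n$. ∎

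The dynamic can be protected against arbitrary opponents by the usual switching argument. In self-play, a player with $d$ actions has external regret at most $C\sqrt{t\log d}$ at every time $t$, for an absolute constant $C$. Let the player switch permanently to anytime Hedge if this bound is violated or a prescribed step is undefined. The switch never occurs in self-play, and it ensures $O(\sqrt{T\log d})$ external regret against any opponent.

### 5.2 Dynamic Regret Lower Bounds

The matching lower bound follows from a known result on external regret, which we state with the two players interchanged.

**Theorem 9** (Tsuchiya, 2026, Theorem 4). *Let $2\le m\le n$ and $T\ge1$. Consider any deterministic dynamic in which each player may use $m$, $n$, $T$, and the past strategies and feedback of both players. There is $A\in[-1,1]^{m\times n}$ such that $\mathsf{SocialReg}_T\ge\mathcal R/384$ and $\max\{\mathsf{Reg}^x_T,\mathsf{Reg}^y_T\}\ge\mathcal R/768$.*

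Combining Theorems 8 and 9 gives the following.

**Corollary 10.** *For all $2\le m\le n$ and $T\ge1$, the minimax values over deterministic strongly-uncoupled dynamics of*
$$\mathsf{SocialReg}_T,\qquad\max\{\mathsf{Reg}^x_T,\mathsf{Reg}^y_T\},\qquad\max\{\mathsf{DReg}^x_T,\mathsf{DReg}^y_T\}$$
*are all $\Theta(\mathcal R)$. They remain $\Theta(\mathcal R)$ if the players know $m$, $n$, and $T$ and share all their observations.*

The same conclusion holds for every notion of regret between external and dynamic regret, such as swap regret and the largest regret over a time interval.

## 6 Conclusion and Future Work

We determined the minimax social, individual, and dynamic regrets of deterministic strongly-uncoupled dynamics in two-player zero-sum games, up to absolute constants and for all $m$, $n$, and $T$. The factor $\log T$ and the benefit of cardinality-awareness are features of dynamics based on optimistic Hedge, and both disappear for an optimal dynamic.

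Our dynamic relies on exact feedback, stores a growing number of vectors, solves convex programs exactly, and has large constants. It would be valuable to reach the same bound with closed-form updates and bounded memory. The optimality statement concerns deterministic dynamics, and we have not addressed randomized ones. Another open direction is the full tradeoff between the two players: how large must one player's regret be if the other's is required to be much smaller than $\mathcal R$?

## References

- Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. *NeurIPS*, 2025.
- Y. Cai and W. Zheng. Doubly optimal no-regret learning in monotone games. *ICML*, 2023.
- Y. Carmon, A. Jambulapati, L. O'Carroll, and A. Sidford. Extracting dual solutions via primal optimizers. arXiv:2412.02949, 2024.
- N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 2005.
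- C. Daskalakis, A. Deckelbaum, and A. Kim. Near-optimal no-regret algorithms for zero-sum games. *SODA*, 2011.
- Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.
- H. Hadiji, S. Sachs, T. van Erven, and W. Koolen. Towards characterizing the first-order query complexity of learning (approximate) Nash equilibria in zero-sum matrix games. arXiv:2304.12768, 2023.
- R. Jézéquel, D. Ostrovskii, and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.
- I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.
- I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, revised 2026.
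- Y. T. Lee, A. Sidford, and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.
- H. B. McMahan, G. Gordon, and A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.
- A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire. Fast convergence of regularized learning in games. *NeurIPS*, 2015.
- T. Tsuchiya. Tight regret upper and lower bounds for optimistic Hedge in two-player zero-sum games. arXiv:2510.11691, 2025.
- T. Tsuchiya. Minimax optimal regret in matrix games. arXiv:2611.31149, 2026.
- P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.
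- C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. *ICLR*, 2021.
- W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

## Appendix A. Additional Related Work

Cai and Zheng (2023) obtained $O(\log T)$ dynamic regret in smooth monotone games, with constants depending on the Euclidean geometry. Linear last-iterate convergence (Wei et al., 2021) gives dynamic regret that is bounded in $T$, but the bound depends on a condition number of the payoff matrix.

In the centralized query model (Hadiji et al., 2023), Karmarkar et al. (2025, 2026) showed that $\tilde O(\epsilon^{-8/9})$, and then $\tilde O(\epsilon^{-2/3})$, matrix-vector products suffice. The exponent $2/3$ is optimal in high dimension (Kornowski and Shamir, 2026; see Wu and Fang, 2026, for randomized algorithms). Thus the exponent in Theorem 7 is not new. The contribution of that theorem is a dependence on $m$ and $n$ precise enough to integrate to (1), achieved by a strongly-uncoupled dynamic. Our algorithm differs from theirs, but Lemma 5 uses their observation that $A$ has small Frobenius norm in the local norms of the entropy.

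Several other ingredients have precedents.

- Learning the action of largest probability in order to remove a logarithmic factor is due to Tsuchiya (2026), who combines it with Tsallis entropy and shared feedback. Release adapts this idea to a private cutting-plane potential.
- The volumetric barrier is due to Vaidya (1996). Combinations with a logarithmic barrier and a regularizer appear in Lee et al. (2015) and Jézéquel et al. (2022). Log-determinant mistake bounds appear in Cesa-Bianchi et al. (2005).
- Treating the opponent's past strategies as constraints is the idea behind the double oracle method (McMahan et al., 2003).
- Lemma 6 is a two-party version of the recovery of dual solutions by smoothing (Nesterov, 2005; Carmon et al., 2024).

## Appendix B. Omitted Details from Section 3

### B.1 Convexity and Curvature

By the Cauchy–Binet formula, $\exp\Lambda_I(p)$ is a polynomial with nonnegative coefficients in the variables $\pi_I(i)$ and $\sigma_s(p)^{-2}$. Each monomial is log-convex in $p$, so $\Lambda_I$ is convex. It is also nonnegative, and it does not decrease when $\pi_I$ grows or a cut is added. Hence $V$ is convex. It is lower semicontinuous on the compact set $\Delta_d$, so centers and scouts exist.

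Let $p_0$ be the center, and define
$$D(p)=V(p)-V(p_0),\qquad\xi_s(p)=\frac{\sigma_s(p)}{\sigma_s(p_0)}-1.$$
Let $D_\varphi$ be the Bregman divergence of $\varphi$. First-order optimality at $p_0$ and convexity of the remaining terms give, on the domain of $V$,
$$D(p)\ge\sum_{i\notin F}D_\varphi(p(i),p_0(i))+\sum_s\big(\xi_s(p)-\log(1+\xi_s(p))\big).\tag{10}$$
Every summand is nonnegative.

Suppose now that $p_0$ is light. On $(0,2\theta)$ we have $\varphi''(z)=(\gamma-1)/(z+1/d)$. Let $E$ be a set of unreleased actions on which $p\le2\theta$, and let $\chi_E$ be the part of $\chi(p,p_0)$ coming from $E$. Then (10) gives $(\gamma-1)\chi_E\le2D(p)$, and (4) gives $\chi_E\le2$. Therefore
$$\gamma\chi_E\le2D(p)+2.\tag{11}$$
If $p(i)>2\theta$ for an unreleased action $i$, then $\theta\ne1$ and
$$D(p)\ge D_\varphi(2\theta,p_0(i))\ge(\gamma-1)\theta/6>1.$$
So when $D(p)\le1$, we may take $E$ to be the set of all unreleased actions. This gives
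$$D(p)\le1\quad\Longrightarrow\quad\gamma\,\chi(p^\circ,p_0^\circ)\le4.\tag{12}$$

### B.2 Proof of Lemma 1

The claim for Restrict is immediate.

**Release.** Let $a=p_0(i)>\theta$. Replacing $\varphi(p(i))$ in $V$ by its tangent line at $a$ leaves $p_0$ optimal and the level unchanged. For $z\ge0$,
$$\Gamma z\ge\varphi'(a)z=\big[\varphi(a)+\varphi'(a)(z-a)\big]+\big[a\varphi'(a)-\varphi(a)\big].$$
Using $1/d\le\theta$, the level therefore rises by at least
$$a\varphi'(a)-\varphi(a)=\int_0^az\varphi''(z)\,dz\ge\frac{\gamma-1}{2\theta}\int_0^\theta z\,dz\ge\frac{\gamma\theta}8 .$$

**Cut.** Let $V^+$ be the new potential and $\sigma$ the new slack. Let $D$ refer to the old potential. Fix $p$ in the domain of $V^+$, and put $\bar D=\max\{1,D(p)\}$. By convexity, $p_0+(p-p_0)/\bar D$ lies in $\{D\le1\}$. Hence $\langle p-p_0,g\rangle\le\bar D\omega$. Since the log-determinants do not decrease,
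$$V^+(p)\ge V(p)-\log\big(1+\max\{1,D(p)\}/2\big).\tag{13}$$
If $D(p)>1$, this gives $V^+(p)-V(p_0)\ge D(p)/2\ge1/2$.

Suppose that $D(p)\le1$. First enlarge $\pi_I$, which does not decrease $\Lambda_I(p)$. By the matrix determinant lemma, adding the cut then increases $\Lambda_I(p)$ by $\log(1+g^\top Q^{-1}g/\sigma(p)^2)$, where
$$Q=\gamma\Pi_I^{-1}+\sum_s\frac{g_sg_s^\top}{\sigma_s(p)^2}$$
and $s$ ranges over the earlier cuts of the block.

We test $Q$ on $u=(p'-p_0)^\circ$, where $p'$ is the scout. No Release occurs inside a block, so $g$ and all these $g_s$ vanish on $F$. Thus $\langle u,g\rangle=\omega$ and $\langle u,g_s\rangle=\xi_s(p')\sigma_s(p_0)$. We use three estimates.

- The update of $\pi_I$ and (12) give $\gamma u^\top\Pi_I^{-1}u\le4$.
- By (10), $\xi_s(p')\le3$. Since $\xi-\log(1+\xi)\ge\xi^2/8$ on $(-1,3]$, (10) then gives $\sum_s\xi_s(p')^2\le8$.
- By (10), $-\log(1+\xi_s(p))\le2$. That is, $\sigma_s(p)\ge e^{-2}\sigma_s(p_0)$.

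Together they give $u^\top Qu\le4+8e^4\le441$. By Cauchy–Schwarz, $g^\top Q^{-1}g\ge\omega^2/441$. Since $\sigma(p)\le3\omega$,
$$V^+(p)-V(p_0)\ge4000\log\Big(1+\frac1{3969}\Big)-\log\frac32\ge\frac12.\qquad∎$$

### B.3 Proof of Lemma 3

Let $V_0,\dots,V_k$ be the successive potentials, where $V_0$ has center $p$ and $V_k$ has center $\tilde p$. Let $h$ be the number of Cuts in between. By Lemma 1, $h\le2\rho$. Put
$$\bar D=\max\Big\{1,\ \max_{0\le i\le k}\big(V_i(\tilde p)-\min V_i\big)\Big\},$$
which is finite because the domains are nested.

Restrict and Release do not decrease the potential at any point. By (13), each Cut decreases it at $\tilde p$ by at most $\log(1+\bar D/2)$. Hence
$$\bar D\le1+\rho+h\log(1+\bar D/2).$$
For $h\ge1$ we have $\log(1+\bar D/2)\le\log h+\bar D/(2h)$. In all cases, therefore, $\bar D\le2(1+\rho+h\log(1+h))$.

Apply (11) to $V_0$ and $\tilde p$, with $E$ the set of actions still unreleased at the later time. These actions contribute at most $(2\bar D+2)/\gamma$ to $\chi(p^\circ,\tilde p^\circ)$. Each action released in between contributes at most $\theta$, since $p$ is light. By Lemma 1, there are at most $8\rho/(\gamma\theta)$ such actions. Thus
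$$\gamma\,\chi(p^\circ,\tilde p^\circ)\lesssim1+\rho+h\log(1+h).$$
This proves the second claim, and also the first when $\rho\le\gamma$. When $\rho>\gamma$, the first claim follows from $\chi\le2$. ∎

## Appendix C. Omitted Details from Section 4

*Proof of Lemma 5.* Write $H=H_I$. The block spans the operations $r_1,\dots,r_2$, whose number $w$ is at most $H$.

**Step 1: envelopes.** Let $(z_r,\gamma)$ be either pair in (7), with $z_r\in\mathbb R^d$. We claim that
$$\Big\|\mathbf 1/d+\max_{r_1\le r\le r_2}z_r\Big\|_1\lesssim1+\lambda(\gamma)H.\tag{14}$$
We use the dyadic argument of Rademacher and Menshov. Split the indices into at most $1+H/\gamma$ windows of at most $\lceil\gamma\rceil$ consecutive indices each. Fix a window, let $H'$ be the increase of the clock across it, and relabel its indices as $0,1,\dots$. Put $f_r=\sqrt{z_r+\mathbf 1/d}$, so that $\|f_0\|_2^2\le2$. Expanding $r$ in binary gives
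$$\max_rf_r\le f_0+\sum_k\max_l\big|f_{(l+1)2^k}-f_{l2^k}\big|,$$
where only increments inside the window are included. There are $O(\log(e\gamma))$ values of $k$. By (4) and (7), the squared Euclidean norm of the $k$-th summand is at most
$$\sum_l\chi\big(z_{l2^k},z_{(l+1)2^k}\big)\lesssim H'\log(e\gamma)/\gamma.$$
So $\|\max_rf_r\|_2^2\lesssim1+\lambda(\gamma)H'$. Summing over the windows proves (14).

From now on, $(d,\gamma)$ refers to the learner that owns the block. The opponent has parameters $(d',\gamma')$ and sequence $(z_r)$. Thus $\{\gamma,\gamma'\}=\{\beta,B\}$. A scout $p'$ at a center $p$ satisfies, coordinatewise,
$$p'^\circ+\mathbf 1/d\le2(p^\circ+\mathbf 1/d)+2\big(\sqrt{p'^\circ+\mathbf 1/d}-\sqrt{p^\circ+\mathbf 1/d}\big)^2.$$
By (4) and (12), the last term has total mass at most $8/\gamma$. The block has at most $H$ scouts. With $\pi'=\mathbf 1/d'+\max_{r_1\le r\le r_2}z_r$, (14) therefore yields
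$$\|\pi_I\|_1\lesssim1+\lambda(\gamma)H,\qquad\|\pi'\|_1\lesssim1+\lambda(\gamma')H.\tag{15}$$

**Step 2: singular values.** A cut of the block made at operation $r$ has vector $\Psi z_r$, for a fixed matrix $\Psi$ with entries in $[-2,2]$. For the defender, $\Psi=-\tilde A^\top$. For the attacker, $\Psi$ is $\tilde A$ with the released rows set to zero, and this set of rows is constant during the block. Hence $X=\Pi_I^{1/2}G_I$ is a column submatrix of
$$Z=\Pi_I^{1/2}\Psi\,[z_{r_1},\dots,z_{r_2}]=\Pi_I^{1/2}\Psi z_{r_1}\mathbf 1^\top+Z_1Z_2Z_3.$$
Write $s_j(\cdot)$ for the $j$-th largest singular value. The three factors are as follows.

- $Z_1=\Pi_I^{1/2}\Psi\,\mathrm{diag}(\pi')^{1/2}$. It satisfies $\|Z_1\|_F^2\le4\|\pi_I\|_1\|\pi'\|_1$.
- $Z_2$ has first column zero and subsequent columns $\mathrm{diag}(\pi')^{-1/2}(z_r-z_{r-1})$. By (7), $\|Z_2\|_F^2\le\sum_r\chi(z_{r-1},z_r)\lesssim H/\gamma'$.
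- $Z_3$ is the $w\times w$ upper triangular matrix of ones. It satisfies $s_j(Z_3)\le2w/j$.

To verify the last bound for $j\le w$, split the indices into $j$ consecutive groups of size at most $\lceil w/j\rceil$. The block-diagonal part of $Z_3$ has norm at most $\lceil w/j\rceil$, and the remainder has rank at most $j-1$.

By Weyl's inequalities for sums and products, $s_{3j-1}(Z)\le s_j(Z_1)s_j(Z_2)s_j(Z_3)$. Using $s_j(Y)^2\le\|Y\|_F^2/j$ and (15), we obtain for all $j\ge2$
$$\frac{4s_j(X)^2}{\gamma\varepsilon^2}\le\frac{W}{j^4},\qquad\text{where}\quad W\lesssim\frac{H^3(1+\lambda(\beta)H)(1+\lambda(B)H)}{\beta B\varepsilon^2}.$$

**Step 3: summation.** Since $X$ has at most $b$ columns, the log-determinant equals $\sum_{j\le b}\log(1+4s_j(X)^2/(\gamma\varepsilon^2))$. The inequality $\log(1+z)\le5z^{1/5}$ shows that the terms with $j\ge2$ sum to at most $25(bW)^{1/5}$. Since $1+\lambda H\le(H+b)(1+\lambda b)/b$ for every $\lambda\ge0$,
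$$(bW)^{1/5}\lesssim(H+b)\Big(\frac{(1+\lambda(\beta)b)(1+\lambda(B)b)}{b\,\beta B\varepsilon^2}\Big)^{1/5}.$$
For $j=1$, we have $s_1(X)^2\le4b\|\pi_I\|_1\lesssim bH$. So, for an absolute constant $C$, the first term is at most
$$\log\Big(1+\frac{CbH}{\gamma\varepsilon^2}\Big)\le\log\Big(1+\frac{Cb^2}{\gamma\varepsilon^2}\Big)+\frac Hb\lesssim\frac{H+b}{b}\log\Big(e+\frac{b^2}{\gamma\varepsilon^2}\Big).$$
Adding the two bounds proves the lemma. ∎

## Appendix D. Omitted Details from Section 5

*Proof of Theorem 7.* By Lemma 6, Algorithm 2 maintains $\max_i(A\bar y)(i)\le U$ and $\min_j(A^\top\bar x)(j)\ge L$. In particular, $-1\le L\le U\le1$. Throughout stage $k$ we have $U-L\le\delta_k$, so every round of that stage has gap at most $\delta_k+2\varepsilon\le2\delta_k$. Writing $S_k$ for the length of stage $k$,
$$\tau(\epsilon)\le\sum_{k:\ \delta_k>\epsilon/2}S_k.\tag{16}$$

Consider a trial in which the $x$-player attacks and $J$ satisfies the hypothesis of Theorem 4. By Lemma 6, after this trial either $U<v+2\varepsilon$ or $L>v-\varepsilon$. In both cases $U-L\le\delta_k/2+2\varepsilon=\delta_{k+1}$, so the stage ends.

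A trial uses $3J+3$ rounds, including Step 1 of Algorithm 2 and the query of Lemma 6. All trials with a given $l$ therefore use $O(2^l)$ rounds. Since $C_0$ is now a fixed constant, it follows that $S_k\lesssim m$ and that, for every power of two $B$,
$$S_k\lesssim\log^2(eB)\Big(\beta\log\Big(e+\frac{mB}\beta\Big)+(B-1)N\Big).\tag{17}$$

**First bound.** For $B=1$, the weight $\beta$ is of order $\delta_k^{-2}$. So (17) gives $S_k\lesssim\delta_k^{-2}\log(e+m\delta_k^2)$. Summing over the geometric sequence in (16) proves the first bound. Together with (9), the same summation shows that
$$\sum_{k:\ \delta_k>\epsilon_s}S_k\lesssim s\qquad\text{for every }s>0.\tag{18}$$

**Second bound.** Let $\mu=\log(e+m/N)$, so that $\epsilon_N^2=\mu/N$. Since $m\le n$, we have $1\le\mu\lesssim N$. For a stage with $\delta_k\le\epsilon_N$, let $B$ be the smallest power of two that is at least $(\epsilon_N/\delta_k)^{2/3}$. Then $1/(\varepsilon^2B^2)\lesssim BN/\mu$, and hence
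$$\beta\lesssim\frac{BN}{\mu}\log^3(eB).$$
The map $\beta\mapsto\beta\log(e+mB/\beta)$ is increasing, and $\log(e+m\mu/N)\le2\mu$. Thus (17) gives $S_k\lesssim NB\log^5(eB)$. Summing over the stages with $\epsilon/2<\delta_k\le\epsilon_N$ and adding (18) with $s=N$ proves the second bound.

**Third bound.** There are $O(\log(e\,\epsilon_m/\epsilon))$ stages with $\epsilon/2<\delta_k\le\epsilon_m$, and each has length $O(m)$. Adding (18) with $s=m$ completes the proof. ∎
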